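\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\I}{\mathbf I}
\newcommand{\uA}{\underline A}
\newcommand{\RX}{\R\langle\underline X\rangle}
\newcommand{\RXI}[1]{\R\langle\underline X(I_{#1})\rangle}
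\newcommand{\cyc}{\overset{\mathrm{cyc}}{\sim}}
\newcommand{\trs}{\tr^{\mathrm{sparse}}}

\begin{document}

\title[The Price of Sparsity in Trace Optimization]{The Price of Sparsity in Noncommutative Trace Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article compares the sparse and the dense semidefinite hierarchies for minimizing the trace of a noncommutative polynomial. Under the running intersection property, the sparse relaxation of order $s$ reaches any fixed dense bound up to an error $O((\log s)^{-c})$. The logarithm cannot be removed: an explicit quartic on the polydisc is minimized exactly by the dense relaxation of order two, while its sparse error is at least a multiple of $(\log s)^{-12}$. Under general constraints, no single exponent $c>0$ works for all problems. A sparsity pattern guarantees a polynomial rate if and only if any two of its cliques share at most one variable. The upper bounds combine amalgamation with a regularity argument. The lower bounds come from secret sharing.
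\end{abstract}

\maketitle

\section{Introduction}

We study how much accuracy is lost by exploiting sparsity in trace optimization. Here one minimizes the normalized trace of a polynomial over tuples of symmetric matrices of all sizes, subject to polynomial matrix inequalities. Such problems provide bounds on quantum graph parameters and matrix factorization ranks \cite{GdLL18,GdLL19}. They are approached through a hierarchy of semidefinite programs (SDP), which search for decompositions into weighted hermitian squares and commutators \cite{BCKP13,BKP16}.

For commuting variables the loss is moderate. Suppose that the variables are grouped into cliques with the running intersection property, and that each constraint and each term of the objective involves one clique. The sparse hierarchy of Waki et al.\ \cite{WKKM06} and Lasserre \cite{Las06} only uses squares supported on a clique. Korda, Magron and R\'ios-Zertuche \cite{KMR23} proved that it converges at a polynomial rate. For the dense hierarchy, the logarithmic bound of \cite{NS07} was improved to a polynomial one in \cite{BM23}, and optimal polynomial rates have been announced in \cite{BGH26}.

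In the noncommutative setting, sparse hierarchies were introduced by Klep, Magron and Povh \cite{KMP22}. They showed that the sparse and dense tracial hierarchies have the same limit \cite[Section~6.3]{KMP22}. Their proof amalgamates finite von Neumann algebras over common subalgebras. It needs the local traces to agree on \emph{all} words in the shared variables, and it gives no rate. Rates for dense eigenvalue hierarchies over the Pauli algebra were obtained in \cite{KLM26,ABRB26}. The authors of \cite{KLM26} propose the study of rates for sparse noncommutative hierarchies. They also point out that undecidability rules out uniform computable rates when the dimension is unrestricted.

That obstruction already affects the dense hierarchy, so it says nothing about sparsity. We isolate the effect of sparsity by asking a relative question.
\begin{quote}
\emph{Given the dense tracial bound of order $d$, how large must $s$ be for the sparse relaxation of order $s$ to recover it within $\varepsilon$?}
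\end{quote}
We are not aware of earlier upper or lower bounds on the growth of this order. In the worst case it turns out to be exponential in a power of $1/\varepsilon$.

\medskip
\paragraph{\textbf{Contributions}}
In Section~\ref{sec:rep} we convert a dense certificate into an exact sparse identity, in which new letters stand for conditional expectations. In Section~\ref{sec:upper} we replace these letters by polynomials and obtain
\[
\tr_d(f,S)-\trs_s(f,S)\le C(\log s)^{-c}
\]
for the dense and sparse bounds, with any number of cliques (Theorem~\ref{th:upper}). The rate is polynomial if any two cliques share at most one variable. In Section~\ref{sec:lower} we show that these statements are optimal in form (Theorem~\ref{th:lower}). We construct a quartic in $20$ variables on the polydisc with
\[
\tr_2(f,S)=\tr_{\min}(f,S)=0,\qquad \trs_s(f,S)\le -c\,(\log s)^{-12}.
\]
One dense SDP with a Hankel matrix of size $421$ solves this problem. To reach accuracy $\varepsilon$, the sparse hierarchy needs Hankel matrices of size doubly exponential in $\varepsilon^{-1/12}$. The same behavior occurs for every pattern in which two cliques share two variables, which yields a classification of patterns (Corollary~\ref{cor:dichotomy}). With general quartic constraints, the exponent of the logarithm can be arbitrarily small.

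\section{Notation and Definitions}\label{sec:prelim}

We mostly follow the notation of \cite{KMP22}.

\subsection{Noncommutative polynomials}
Let $\RX$ be the free algebra on $X_1,\dots,X_n$, with the involution $\star$ that fixes letters and reverses words. Its elements are \emph{nc polynomials}, and $\RX_d$ consists of those of degree at most $d$. We write $g\cyc h$ if $g-h$ is a sum of commutators. Equivalently, the coefficients of $g-h$ sum to zero over each class of cyclic rotations of a word. We abbreviate ``sum of hermitian squares'' to SOHS. The normalized trace is $\tr$, and $E_{ij}$ denotes a matrix unit.

For a matrix $P$ over $\RX$, let $\|P\|$ be the supremum of $\|P(\uA)\|$ over all tuples $\uA$ of real symmetric contractions. We write $P\succeq0$ if all these $P(\uA)$ are positive semidefinite.

Let $S$ be a finite set of symmetric nc polynomials. Then $D_S$ is the set of tuples $\uA$ of real symmetric matrices with $g(\uA)\succeq0$ for all $g\in S$. The truncated quadratic module $\cM(S)_d$ consists of the sums of terms $a^\star ga$ of degree at most $2d$, with $g\in S\cup\{1\}$. These are the polynomials
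\begin{equation}\label{eq:gram}
\sigma_G:=\sum_{g\in S\cup\{1\}}\ \sum_{u,v}(G_g)_{u,v}\,u^\star gv
\end{equation}
for which all matrices in the \emph{Gram tuple} $G=(G_g)_g$ are positive semidefinite. Here $u,v$ run over the words of length at most $d-\lceil\deg g/2\rceil$.

\subsection{Sparsity patterns}
A \emph{pattern} is a cover of $\{1,\dots,n\}$ by \emph{cliques} $I_1,\dots,I_p$, none of which contains another. Let $\RXI k$ be the algebra generated by the $X_i$ with $i\in I_k$. Elements of $\sum_k\RXI k$ are called \emph{sparse}. Put $S_k:=S\cap\RXI k$, and let $\cM(S)^k_d$ be the truncated quadratic module generated by $S_k$ inside $\RXI k$.

\begin{assumption}\label{hyp}
\leavevmode
\begin{enumerate}[\rm(i)]
\item The running intersection property holds: for each $k\ge2$ there is $k'<k$ with $I_k\cap(I_1\cup\dots\cup I_{k-1})\subseteq I_{k'}$.
\item $S=S_1\cup\dots\cup S_p$ and $D_S\neq\emptyset$.
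\item $1-X_i^2\in\cM(S)^k_1$ whenever $i\in I_k$.
\end{enumerate}
\end{assumption}

Conditions (ii) and (iii) hold for the \emph{polydisc} $\{1-X_i^2\}_i$ and the \emph{polyball} $\{1-\sum_{i\in I_k}X_i^2\}_k$. After rescaling, the ball constraints imposed in \cite{KMP22} imply (iii).

Fix one $k'$ for each $k\ge2$. The pairs $e=\{k',k\}$ are the edges of a tree on $\{1,\dots,p\}$, and the cliques containing a given index form a subtree. The \emph{separator} of $e$ is $I_e:=I_k\cap I_{k'}$. The \emph{overlap} of the pattern is
\[
\max_{j\ne k}|I_j\cap I_k|=\max_e|I_e|.
\]

\subsection{Tracial relaxations}
For a sparse symmetric $f$, put $\tr_{\min}(f,S):=\inf_{\uA\in D_S}\tr f(\uA)$. For $2d,2s\ge\deg f$, the dense and sparse bounds are
\begin{align}
\tr_d(f,S)&:=\sup\{\lambda: f-\lambda\cyc\sigma\text{ for some }\sigma\in\cM(S)_d\},\label{eq:dense}\\
\trs_s(f,S)&:=\sup\Big\{\lambda: f-\lambda\cyc\sigma\text{ for some }\sigma\in\sum_k\cM(S)^k_s\Big\}.
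\end{align}
Both are at most $\tr_{\min}(f,S)$.

A \emph{pseudo-trace of order $s$} is a linear functional $L$ on $\sum_k\RXI k_{2s}$ which is nonnegative on each $\cM(S)^k_s$ and satisfies $L(1)=1$, $L(h^\star)=L(h)$, and $L(uv)=L(vu)$ for all words $uv$ in its domain. It vanishes on every $h\cyc0$ in its domain. The following facts are standard.

\begin{lemma}\label{lem:basic}
Let Assumption~\ref{hyp} hold.
\begin{enumerate}[\rm(1)]
\item $\trs_s(f,S)$ is the minimum of $L(f)$ over the pseudo-traces of order $s$.
\item For each such $L$ and each $k$, there are a tuple $\uA$ of symmetric contractions and a unit vector $\xi$ with $L(h)=\langle h(\uA)\xi,\xi\rangle$ for all $h\in\RXI k$ of degree less than $s$. For these $h$ we thus have $|L(h)|\le\|h\|$, and $L(h)\ge0$ if $h\succeq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $u,v$ be words of length at most $s$ in the $k$-th clique. Telescoping gives $1-u^\star u\in\cM(S)^k_s$, and
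\[
2\pm(u^\star v+v^\star u)=(u\pm v)^\star(u\pm v)+(1-u^\star u)+(1-v^\star v).
\]
Consider the symmetric sparse polynomials of degree at most $2s$, and the cone of those cyclically equivalent to an element of $\sum_k\cM(S)^k_s$. We have shown that $1$ is an interior point of this cone. The cone does not contain $-1$, as $D_S\ne\emptyset$. The claim follows by separation.

(2) Equip $\RXI k_s$ with the form $L(g^\star h)$ and divide by its null space. Let $\mathcal H$ be the image of $\RXI k_{s-1}$. By Assumption~\ref{hyp}(iii), left multiplication by $X_i$ is well defined and contractive on $\mathcal H$. Let $A_i$ be its compression to $\mathcal H$, and let $\xi$ be the class of $1$.
\end{proof}

With $p=1$, part (1) describes $\tr_d(f,S)$ and shows that it is finite.

\section{Sparse Representations with Conditional Expectations}\label{sec:rep}

In this section we extract a finite identity from the amalgamation argument. To do so, we amalgamate free algebras in which conditional expectations are formal letters.

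\subsection{Algebraic amalgamation}
A \emph{weighted algebra} is a real unital $\star$-algebra with a distinguished set of symmetric elements, the \emph{weights}, which contains $1$. A square matrix over it is \emph{positive} if it is a finite sum of matrices $a^\star ga=(a_i^\star ga_j)_{i,j}$, where $a$ is a row and $g$ is a weight. An \emph{expectation} onto a unital $\star$-subalgebra $\cB$ is a $\cB$-bimodule projection commuting with $\star$. An expectation between weighted algebras is \emph{positive} if it preserves positive matrices when applied entrywise. A \emph{trace} with values in a real vector space $V$ is a linear map that vanishes on commutators.

The next lemma is an algebraic form of well-known properties of Voiculescu's amalgamated free product \cite{VDN92,Spe98}. We include the proof because we need exact identities.

\begin{lemma}\label{lem:amalg}
Let $\cA_1,\cA_2$ be weighted algebras with a common subalgebra $\cB$, whose only weight is $1$. Let $\mathbb E_i:\cA_i\to\cB$ be positive expectations. Let $\tau_i:\cA_i\to V$ be traces which agree on $\cB$ and satisfy $\tau_i\mathbb E_i=\tau_i$. Give $\cA=\cA_1*_{\cB}\cA_2$ the weights of both factors. Then there are positive expectations $\Phi_i:\cA\to\cA_i$ such that $\tau:=\tau_1\Phi_1=\tau_2\Phi_2$ is a trace.
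\end{lemma}

\begin{proof}
Put $\cA_i^\circ=\ker\mathbb E_i$. The normal form of the algebraic amalgamated free product is
\[
\cA=\cB\oplus\bigoplus_{l\ge1}\ \bigoplus_{i_1\ne i_2\ne\dots\ne i_l}\cA_{i_1}^\circ\otimes_\cB\dots\otimes_\cB\cA_{i_l}^\circ .
\]
Hence $\cA=\cA_1\oplus\cK$, where $\cK$ is spanned by the products $a\,c_1b_1c_2\cdots b_{l-1}c_l\,a'$ with $l\ge1$, $a,a'\in\cA_1$, $b_j\in\cA_1^\circ$ and $c_j\in\cA_2^\circ$. The space $\cK$ is a $\star$-invariant $\cA_1$-bimodule, so the projection $\Phi_1$ along $\cK$ is an expectation. Define $\Phi_2$ symmetrically.

The maps $\tau_1\Phi_1$ and $\tau_2\Phi_2$ agree on $\cB$ and vanish on the other summands, so they are equal. For $a\in\cA_i$ and $w\in\cA$,
\[
\tau(aw)=\tau_i(a\Phi_i(w))=\tau_i(\Phi_i(w)a)=\tau(wa).
\]
Since $\cA_1$ and $\cA_2$ generate $\cA$, the map $\tau$ is a trace.

It remains to prove that $\Phi_1$ is positive. Call $w=a_0a_1\cdots a_l$ an \emph{$i$-word of length $l$} if its factors come alternately from the two algebras, $a_0\in\cA_i$, $a_l\in\cA_1$, and $a_1,\dots,a_{l-1}$ have expectation zero. For each $i$ these words span $\cA$. Write $\bar w=a_1\cdots a_l$.

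Let $g\in\cA_i$, and let $w,w'$ be $i$-words of lengths $l,l'$. If exactly one of $l,l'$ is zero, then $w^\star gw'\in\cK$. If $l,l'\ge1$, then $\bar w^\star\cA_i^\circ\bar w'\subseteq\cK$, and so
\begin{equation}\label{eq:peel}
\Phi_1(w^\star gw')=\Phi_1\big(\bar w^\star\,\mathbb E_i(a_0^\star ga_0')\,\bar w'\big).
\end{equation}
For $b\in\cB$, the product $b\bar w$ is a $(3-i)$-word of length $l-1$. By induction, $\Phi_1(w^\star gw')=0$ whenever $l\ne l'$.

It therefore suffices to show that $\Phi_1(\mathbf w^\star g\mathbf w)$ is positive when $g$ is a weight of $\cA_i$ and $\mathbf w=(w_j)_j$ is a row of $i$-words of one length $l$. This is clear for $l=0$. For $l\ge1$, let $\mathbf a$ be the row of first factors, and write $\mathbb E_i(\mathbf a^\star g\mathbf a)=\sum_\nu\mathbf b_\nu^\star\mathbf b_\nu$ with rows $\mathbf b_\nu$ over $\cB$. By \eqref{eq:peel},
\[
\Phi_1(\mathbf w^\star g\mathbf w)=\sum_\nu\Phi_1(\mathbf w_\nu^\star\mathbf w_\nu),\qquad \mathbf w_\nu:=(b_{\nu j}\bar w_j)_j .
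\]
The right side is positive by induction on $l$.
\end{proof}

\subsection{Symbols and defects}
We enlarge the algebras $\RXI k$ and $\RXI e$ in countably many stages. At each stage, consider every edge $e$, every $k\in e$, every $g\in S_k\cup\{1\}$, and every row $a=(a_1,\dots,a_r)$ over the current algebra of the vertex $k$. For each such choice, create an $r\times r$ matrix $R$ of new letters with $R_{ij}^\star=R_{ji}$. Adjoin these letters to the algebras of $e$ and of its two endpoints. We call $R$ a \emph{symbol} on $e$, and $H=a^\star ga$ its \emph{target}. One should think of $R$ as the square root of the conditional expectation of $H$.

Let $\cA_k$ and $\cB_e$ be the unions over all stages. They lie in one free $\star$-algebra, and $\cB_e\subseteq\cA_k$ for $k\in e$. A \emph{defect} is an element
\[
(H-R^2)_{ij}\,b,
\]
where $R$ is a symbol on $e$ with target $H$, and $b\in\cB_e$. A \emph{local commutator} is a commutator of two elements of the same $\cA_k$. Let $\cN$ be the linear span of the defects and the local commutators. It is $\star$-invariant, because the adjoint of a defect differs from a defect by a local commutator.

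\begin{theorem}\label{th:symbolic}
Let Assumption~\ref{hyp} hold and fix $d$. There are a finite-dimensional subspace $\mathcal F\subseteq\cA_1$ and a linear map $G\mapsto\tilde\sigma_G\in\cA_1$ on Gram tuples with the following properties.
\begin{enumerate}[\rm(1)]
\item If all $G_g\succeq0$, then $\tilde\sigma_G$ is a sum of terms $a^\star ga$ with $a\in\mathcal F$ and $g\in S_1\cup\{1\}$.
\item If $h$ is sparse and $h\cyc\sigma_G$, then $h-\tilde\sigma_G\in\cN$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V=(\sum_k\cA_k)/\cN$, with quotient map $\tau$. Then $\tau$ is a trace on each $\cA_k$, and
\[
\cK_k:=\{a\in\cA_k:\tau(a\cA_k)=0\}
\]
is a two-sided $\star$-ideal. Give $\bar\cA_k=\cA_k/\cK_k$ the weights $S_k\cup\{1\}$.

Let $k\in e$ and $a\in\cA_k$. Take a symbol $R$ on $e$ for the row $(1,a)$ and $g=1$. Then $a':=(R^2)_{12}\in\cB_e$ satisfies
\begin{equation}\label{eq:condexp}
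\tau(ab)=\tau(a'b)\qquad\text{for all }b\in\cB_e.
\end{equation}
It follows that $\cK_k\cap\cB_e=\{b\in\cB_e:\tau(b\cB_e)=0\}$. This ideal is the same for both endpoints of $e$. So the quotient $\bar\cB_e$ of $\cB_e$ by it embeds in both algebras $\bar\cA_k$ with $k\in e$.

Moreover, \eqref{eq:condexp} determines the class of $a'$ in $\bar\cB_e$ uniquely. We obtain a linear projection $\mathbb E_{k,e}:\bar\cA_k\to\bar\cB_e$, which preserves $\tau$ and commutes with $\star$. It is a bimodule map, since
\[
\tau(b_1ab_2b)=\tau(ab_2bb_1)=\tau(a'b_2bb_1)=\tau(b_1a'b_2b)\qquad(b,b_1,b_2\in\cB_e).
\]
It is also positive. Indeed, each matrix $a^\star ga$ is the target of a symbol $R$ on $e$, so its image is $R^2$. This is the sum of $\mathbf b^\star\mathbf b$ over the rows $\mathbf b$ of $R$.

By induction on $k$, we construct a weighted algebra containing $\bar\cA_1,\dots,\bar\cA_k$, with a trace extending $\tau$ and with positive trace-preserving expectations $\Phi_j$ onto $\bar\cA_j$ for $j\le k$. To add $\bar\cA_k$, let $e=\{k',k\}$. Apply Lemma~\ref{lem:amalg} over $\bar\cB_e$ to the expectations $\mathbb E_{k',e}\Phi_{k'}$ and $\mathbb E_{k,e}$. Then compose the earlier $\Phi_j$ with the new expectation onto the earlier algebra.

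Let $\cA$ be the algebra obtained for $k=p$. The cliques containing a given index form a subtree, so all copies of $X_i$ coincide in $\cA$. This gives a $\star$-homomorphism $\pi:\RX\to\cA$ with $\tau(\pi h)=\tau(h)$ for sparse $h$.

For each $g\in S\cup\{1\}$, the matrix $(\Phi_1\pi(u^\star gv))_{u,v}$ is positive over $\bar\cA_1$. Write it as $\sum_\nu\mathbf a_\nu^\star g_\nu\mathbf a_\nu$, lift the rows $\mathbf a_\nu$ to $\cA_1$, and call the resulting matrix $M_g$. Let $\mathcal F$ be spanned by the entries of all lifted rows, and put
\[
\tilde\sigma_G=\sum_g\sum_{u,v}(G_g)_{u,v}(M_g)_{u,v}.
\]
Property (1) follows by splitting each $G_g$ into matrices of rank one. If $h\cyc\sigma_G$ is sparse, then
\[
\tau(h)=\tau(\pi\sigma_G)=\tau(\Phi_1\pi\sigma_G)=\tau(\tilde\sigma_G),
\]
which is (2).
\end{proof}

\section{Convergence Rates for the Sparse Tracial Hierarchy}\label{sec:upper}

We can now state our first main result.

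\begin{theorem}\label{th:upper}
Let Assumption~\ref{hyp} hold, and let $f$ be sparse and symmetric of degree at most $2d$. There are $C,c>0$, depending on $f$, $S$, $d$ and the pattern, such that the following holds for all large $s$.
\begin{enumerate}[\rm(1)]
\item $\tr_d(f,S)-\trs_s(f,S)\le C(\log s)^{-c}$.
\item If the overlap is at most one, then $\tr_d(f,S)-\trs_s(f,S)\le Cs^{-c}$. One can take $c=1/5$ if the supremum in \eqref{eq:dense} is attained, and in particular if $g(0)>0$ for all $g\in S$.
\end{enumerate}
\end{theorem}

A \emph{substitution of degree at most $t$} assigns to each symbol on $e$ a symmetric matrix over $\RXI e_t$ of the same size. It extends to a $\star$-homomorphism $\iota$ which fixes the $X_i$ and maps $\cA_k$ into $\RXI k$. The proof of Theorem~\ref{th:upper} rests on the following statement.

\begin{proposition}\label{prop:reg}
Let $\mathcal D$ be a finite set of defects. There are $C,\kappa>0$ such that the following holds for all small $\delta>0$, with $t=\exp(\delta^{-\kappa})$. For each pseudo-trace $L$ of order at least $Ct$ there is a substitution $\iota$ of degree at most $t$ with
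\[
|L(\iota D)|\le C\delta\qquad\text{for all }D\in\mathcal D.
\]
If the overlap is at most one, the same holds with $t=C\delta^{-5}$.
\end{proposition}

Collect the symbols occurring in $\mathcal D$, the symbols occurring in their targets, and so on. This gives finitely many symbols $R_1,\dots,R_N$, because a target only involves earlier stages. Order them so that the target $H_j$ of $R_j$ only involves $R_1,\dots,R_{j-1}$. All other symbols will be sent to $0$. Choose constants $\beta_j\ge1$ recursively so that
\begin{equation}\label{eq:beta}
\|\iota R_i\|^2\le4\beta_i\ \text{ for all }i<j\quad\Longrightarrow\quad\|\iota H_j\|\le\beta_j .
\end{equation}
Implied constants below do not depend on $\delta$ or $L$.

We use Jackson's theorem \cite[Chapter~1]{Riv69}: on a fixed compact interval, a function with modulus of continuity $\omega$ is within $O(\omega(1/l))$ of a polynomial of degree at most $l$.

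\subsection{Arbitrary separators}
We use an energy argument of the kind behind the weak regularity lemma \cite{FK99}, with truncation after each step as in \cite{TTV09}. For symmetric $r\times r$ matrices over $\RXI k$, put
\[
\langle P,Q\rangle=\frac1r\sum_{i,j}L(P_{ij}Q_{ji}),\qquad\|P\|_L^2=\langle P,P\rangle .
\]
As long as the products have degree less than the order of $L$, this form is symmetric and positive semidefinite. Lemma~\ref{lem:basic}(2) then gives $|\langle P,Q\rangle|\le\|P\|\|Q\|$.

\begin{lemma}\label{lem:step}
Let $k\in e$. Let $H=a^\star ga$ with $g\in S_k\cup\{1\}$ and a row $a$ over $\RXI k$. Let $P,U$ be symmetric matrices over $\RXI e$. Suppose that
\[
\|H\|\le1,\qquad0\preceq P\preceq\I,\qquad\|U\|\le1,\qquad\langle H-P,U\rangle\ge\delta,
\]
where $\delta>0$ is below an absolute constant. Suppose also that the order of $L$ exceeds a suitable absolute multiple of $\deg H+\delta^{-6}\max(\deg P,\deg U)$. Then there is a univariate polynomial $\psi$ of degree $O(\delta^{-6})$ such that $R=\psi(P+\delta U)$ satisfies
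\[
\|R\|\le1,\qquad\|H-R^2\|_L^2\le\|H-P\|_L^2-\delta^2/2 .
\]
\end{lemma}

\begin{proof}
Put $Q=P+\delta U$. Then $-\I\preceq Q\preceq2\I$ and $\|H-Q\|_L^2\le\|H-P\|_L^2-\delta^2$. On $[-1,2]$, define
\[
\chi_+(x)=\max(x-1,0),\qquad\chi_-(x)=\max(-x,0),\qquad\chi_0(x)=x-\chi_+(x)+\chi_-(x).
\]
Then $0\le\chi_0\le1$, $\chi_0\chi_+=\chi_+$ and $\chi_0\chi_-=0$. The square roots of these three functions are H\"older continuous with exponent $1/2$. So they are within $O(\delta^3)$ of polynomials $\psi_+,\psi_-,\psi$ of degree $O(\delta^{-6})$, respectively. After a slight rescaling we may assume $|\psi|\le1$.

Put $P'=\psi(Q)^2$ and $P_\pm=\psi_\pm(Q)^2$. The matrices
\[
Q-P'-P_++P_-,\qquad P'P_+-P_+,\qquad P'P_-
\]
have norm $O(\delta^3)$. Hence
\begin{align*}
\|H-Q\|_L^2-\|H-P'\|_L^2&=\|Q-P'\|_L^2+2\langle P'-H,Q-P'\rangle\\
&\ge2\langle\I-H,P_+\rangle+2\langle H,P_-\rangle-O(\delta^3).
\end{align*}
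By traciality, $\langle\I-H,P_+\rangle$ is the average of $L$ over the diagonal entries of $\psi_+(Q)(\I-H)\psi_+(Q)\succeq0$. It is nonnegative by Lemma~\ref{lem:basic}(2). Likewise $\langle H,P_-\rangle\ge0$, since the diagonal entries of $\psi_-(Q)a^\star ga\,\psi_-(Q)$ lie in the truncated quadratic module. The claim follows for small $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}, general case]
We start with $\iota R_j=0$ for all $j$ and modify $\iota$ step by step, keeping $\|\iota R_j\|^2\le\beta_j$. By \eqref{eq:beta}, the energies
\[
\mathcal E_j=\|\iota(H_j-R_j^2)/\beta_j\|_L^2
\]
lie in $[0,4]$.

Let $D=(H_j-R_j^2)_{il}\,b\in\mathcal D$, and let $r$ be the size of $R_j$. There is a constant $B>0$ with $\|\iota b\|\le B$ at all times. Suppose that $|L(\iota D)|>r\beta_jB\delta$. For one choice of sign, the matrices
\[
H=\iota H_j/\beta_j,\qquad P=(\iota R_j)^2/\beta_j,\qquad U=\pm\frac{(\iota b)E_{li}+(\iota b)^\star E_{il}}{2B}
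\]
satisfy $\langle H-P,U\rangle=|L(\iota D)|/(r\beta_jB)>\delta$. Replace $\iota R_j$ by $\sqrt{\beta_j}\,R$, with $R$ from Lemma~\ref{lem:step}, and leave the other symbols unchanged.

This step does not change $\mathcal E_1,\dots,\mathcal E_{j-1}$ or $\iota H_j$, and it lowers $\mathcal E_j$ by at least $\delta^2/2$. Later energies may increase, but the integer vector $(\lfloor2\mathcal E_j/\delta^2\rfloor)_{j\le N}$ decreases lexicographically. So fewer than $\Lambda=(8\delta^{-2}+1)^N$ steps are possible.

Each step multiplies the degree of $\iota$, taken to be at least one, by $O(\delta^{-6})$. During the first $\Lambda$ steps this degree therefore stays below
\[
\exp\big(O(\delta^{-2N}\log(1/\delta))\big)\le\exp(\delta^{-2N-1})=:t .
\]
All these steps are legitimate if $L$ has order at least $Ct$. When no further step is possible, $|L(\iota D)|=O(\delta)$ for all $D\in\mathcal D$.
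\end{proof}

\subsection{Separators with one variable}
In this case conditional expectations can be approximated by step functions on one fixed partition, and no iteration is needed.

\begin{proof}[Proof of Proposition~\ref{prop:reg}, overlap at most one]
Fix an edge $e$, and let $Y$ be the letter in its separator. If $I_e=\emptyset$, put $Y=0$. By Lemma~\ref{lem:basic}(2), on polynomials in $Y$ of degree less than its order, $L$ is integration against a probability measure $\mu$ on $[-1,1]$.

By averaging over translates, there is a grid of mesh $\delta$ whose $\delta^3$-neighborhood $Z$ has $\mu(Z)\le2\delta^2$. Let $J_i$ be the $O(1/\delta)$ grid intervals that meet $[-1,1]$. Choose polynomials $\psi_i$ of degree $O(\delta^{-5})$ which are within $\delta^2$ of
\[
x\mapsto\min\big(1,\delta^{-3}\dist(x,\R\setminus J_i)\big)
\]
on $[-1,1]$. On $[-1,1]$ we then have
\begin{equation}\label{eq:partition}
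\sum_i|\psi_i|\le1+O(\delta),\qquad\text{and}\qquad|\psi_i-1|+\sum_{l\ne i}|\psi_l|=O(\delta)\ \text{ on }J_i\setminus Z .
\end{equation}
We make these choices once for each edge, and write $\psi_i$ for $\psi_i(Y)$.

Define $\iota R_j$ by recursion on $j$. Let $R_j$ be a symbol on $e$, and put $H=\iota H_j$. Applying $L$ entrywise, the form of $H$ and \eqref{eq:beta} give
\[
0\preceq L(\psi_iH\psi_i)\preceq\beta_jL(\psi_i^2)\I .
\]
So there are real matrices $0\preceq\Gamma_i\preceq\beta_j\I$ with $L(\psi_iH\psi_i)=L(\psi_i^2)\Gamma_i$. Set
\[
\iota R_j=R:=\sum_i\psi_i\Gamma_i^{1/2}.
\]
By \eqref{eq:partition}, $\|R\|^2\le4\beta_j$ for small $\delta$, so the recursion can continue. The substitution has degree $O(\delta^{-5})$.

Consider a defect in $\mathcal D$ belonging to $R_j$, with multiplier $b\in\cB_e$. Each letter of $\cB_e$ is sent to a polynomial in $Y$ which is $O(1)$ on $[-1,1]$ and within $O(\delta)$ of a constant on each $J_i\setminus Z$. Hence the same holds for $u=\iota b$, say with constants $u_i=O(1)$.

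Put $\tilde u=\sum_iu_i\psi_i^2$. Then $u-\tilde u$ is $O(1)$ on $[-1,1]$ and $O(\delta)$ outside $Z$. Thus $L((u-\tilde u)^2)=O(\delta^2)$, and the Cauchy--Schwarz inequality gives
\[
L\big((H-R^2)(u-\tilde u)\big)=O(\delta).
\]
By traciality and the choice of $\Gamma_i$,
\[
L\big((H-R^2)\tilde u\big)=\int\sum_iu_i\psi_i^2\,(\Gamma_i-R^2)\,d\mu .
\]
The integrand is again $O(1)$ on $[-1,1]$ and $O(\delta)$ outside $Z$. So this term is $O(\delta)$ as well.
\end{proof}

\subsection{From defects to bounds}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The pairs $(h,G)$ with $h$ sparse of degree at most $2d$ and $h\cyc\sigma_G$ form a finite-dimensional vector space. Apply Theorem~\ref{th:symbolic}(2) to a basis. We get finitely many defects $D_i$ and local commutators $K_i$, and linear forms $\alpha_i,\alpha_i'$, such that every pair satisfies
\begin{equation}\label{eq:identity}
h=\tilde\sigma_G+\sum_i\alpha_i(h,G)D_i+\sum_i\alpha_i'(h,G)K_i .
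\end{equation}

Let $L$ be a pseudo-trace of order $s$. Apply Proposition~\ref{prop:reg} to the $D_i$. We can take $\delta=O((\log s)^{-1/\kappa})$ in case (1) and $\delta=O(s^{-1/5})$ in case (2), while keeping $s/t$ above any prescribed constant. Then $\iota$ maps all terms of \eqref{eq:identity} into the domain of $L$. It fixes $h$, and $L(\iota K_i)=0$. If all $G_g\succeq0$, then $\iota\tilde\sigma_G\in\cM(S)^1_s$ by Theorem~\ref{th:symbolic}(1).

Now take $h=f-\lambda$ and use Lemma~\ref{lem:basic}(1). For every dense certificate $f-\lambda\cyc\sigma_G$ we obtain
\begin{equation}\label{eq:transfer}
\trs_s(f,S)\ge\lambda-C\delta\,(1+|\lambda|+\|G\|).
\end{equation}
If the supremum in \eqref{eq:dense} is attained, the error is $O(\delta)$.

In general, let $b(\varepsilon)$ be the infimum of $\|G\|$ over the certificates for $\lambda=\tr_d(f,S)-\varepsilon$. This is a finite semialgebraic function of $\varepsilon>0$. A semialgebraic function of one variable grows at most polynomially \cite[Section~2.6]{BCR98}, so $b(\varepsilon)=O(\varepsilon^{-K})$ as $\varepsilon\to0$, for some $K\ge0$. With $\varepsilon=\delta^{1/(K+1)}$, inequality \eqref{eq:transfer} gives an error $O(\delta^{1/(K+1)})$.

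Finally, suppose that $g(0)>0$ for all $g\in S$. A nonzero nc polynomial cannot vanish on all tuples of small norm \cite[Lemma~1.35]{BKP16}. A finite direct sum therefore gives a tuple $\uA$, with $g(\uA)\succ0$ for all $g\in S$, at which no nonzero element of $\RX_d$ vanishes. The linear form $G\mapsto\tr\sigma_G(\uA)$ is then positive on nonzero positive semidefinite Gram tuples. On a certificate it equals $\tr f(\uA)-\lambda$. So a maximizing sequence of certificates is bounded, and the supremum is attained.
\end{proof}

\section{Slowly Converging Sparse Problems}\label{sec:lower}

Our second main result shows that neither the logarithm nor the restriction on the overlap can be removed from Theorem~\ref{th:upper}.

\begin{theorem}\label{th:lower}
\leavevmode
\begin{enumerate}[\rm(1)]
\item There is a quartic $f$ in $20$ variables, sparse with respect to two cliques and cyclically equivalent to an SOHS, such that on the polydisc $\tr_2(f,S)=\tr_{\min}(f,S)=0$ and, for some $c>0$ and all large $s$,
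\begin{equation}\label{eq:lower}
\trs_s(f,S)\le-c\,(\log s)^{-12}.
\end{equation}
\item Let Assumption~\ref{hyp} hold with overlap at least two, and let $g(0)>0$ for all $g\in S$. Then there is a sparse symmetric $f$ which satisfies \eqref{eq:lower} and $\tr_d(f,S)=\tr_{\min}(f,S)=0$ for some $d$.
\item For every $c>0$ there is a problem satisfying Assumption~\ref{hyp}, with two cliques, linear $f$ and constraints of degree at most four, such that $\tr_2(f,S)=\tr_{\min}(f,S)=0$ and $\trs_s(f,S)\le-(\log s)^{-c}$ for all large $s$.
\end{enumerate}
\end{theorem}

The idea is as follows. The shared variables describe a linear program. One clique holds a primal solution, the other holds a dual solution, and the dense certificate expresses weak duality. We construct two random linear programs, one with negative value and one with nonnegative value, which cannot be told apart by traces of short words.

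\subsection{A quartic expressing weak duality}
We name the $20$ letters as follows.
\begin{center}
\begin{tabular}{ll}
shared: & $T,\ Y,\ N,\ U_1,\ U_2,\ U_3,\ U_4$;\\
first clique only: & $X,\ A,\ Q_1,\ Q_2,\ F_3,\ F_4$;\\
second clique only: & $Z,\ B,\ W,\ Q_3,\ Q_4,\ F_1,\ F_2$.
\end{tabular}
\end{center}
The twelve letters $T,X,Z,W,Q_j,F_j$ are called \emph{small}. Let $\cR_1$ consist of the eleven polynomials
\begin{gather*}
X-TA,\qquad AX-X,\qquad XN-F_3-F_4,\qquad TU_j-U_jT\quad(1\le j\le4),\\
2X-Q_jU_j-U_jQ_j\quad(j=1,2),\qquad U_jF_j+F_jU_j\quad(j=3,4).
\end{gather*}
Let $\cR_2$ consist of the six polynomials
\begin{gather*}
Z-B^2,\qquad NW+Y-Z-F_1-F_2,\\
2W-Q_jU_j-U_jQ_j\quad(j=3,4),\qquad U_jF_j+F_jU_j\quad(j=1,2).
\end{gather*}
Thus $\cR_k$ lies in the $k$-th clique. Put $\cR=\cR_1\cup\cR_2$ and
\begin{equation}\label{eq:f0}
f_0=TXY+YXT+\sum_{r\in\cR}rr^\star+17\sum_{u\text{ small}}u^4 .
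\end{equation}
This quartic is sparse and symmetric, and $f_0(0)=0$.

\begin{lemma}\label{lem:sohs}
There are small letters $u_r,v_r$ and numbers $\lambda_r\in[-1,1]$ such that
\begin{equation}\label{eq:duality}
TXY\cyc BX^2B+\sum_{r\in\cR}\lambda_r\,r\,u_rv_r .
\end{equation}
Moreover, $f_0$ is cyclically equivalent to an SOHS of degree four.
\end{lemma}

\begin{proof}
Expanding and rotating words gives
\begin{align*}
TXY\cyc{}&BX^2B+(Z-B^2)XX-(X-TA)XZ-(AX-X)ZT\\
&+(NW+Y-Z-F_1-F_2)TX-(XN-F_3-F_4)WT\\
&+TXF_1+TXF_2-TF_3W-TF_4W .
\end{align*}
To the last four terms we apply the following identities, with the index $j$ omitted:
\begin{align*}
2\,TXF&\cyc(2X-QU-UQ)FT+(TU-UT)QF+(UF+FU)TQ&&(j=1,2),\\
2\,TFW&\cyc(2W-QU-UQ)TF-(TU-UT)FQ+(UF+FU)QT&&(j=3,4).
\end{align*}
Each element of $\cR$ now occurs exactly once, which proves \eqref{eq:duality}.

For $\lambda=\lambda_r$, $u=u_r$ and $v=v_r$ we have
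\begin{multline*}
rr^\star+\lambda(ruv+vur^\star)+\tfrac12(u^4+v^4)\\
\cyc(r+\lambda vu)(r+\lambda vu)^\star+(1-\lambda^2)vu^2v+\tfrac12(u^2-v^2)^2 .
\end{multline*}
Insert \eqref{eq:duality} and its adjoint into \eqref{eq:f0}, and use this identity for each $r$. As $|\cR|=17$, the remaining fourth powers have nonnegative coefficients.
\end{proof}

The letters $U_j$ and $F_j$ express linear conditions on diagonal matrices. We identify a real function on a finite set $\Omega$ with a diagonal matrix.

\begin{lemma}\label{lem:odd}
Fix a partition of $\Omega$ and an ordering of each class. There are symmetric permutation matrices $U,U'$ with the following properties.
\begin{enumerate}[\rm(1)]
\item They commute with each function that is constant on the classes.
\item Suppose that $h$ has sum zero on each class, with partial sums in $[-K,K]$. Then $h=F+F'$ with diagonal $F,F'$ of norm at most $K$ such that $UF=-FU$ and $U'F'=-F'U'$.
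\end{enumerate}
\end{lemma}

\begin{proof}
On a class $\omega_1,\dots,\omega_l$, let $U$ exchange $\omega_i$ and $\omega_{i+1}$ for odd $i<l$, and let $U'$ do so for even $i<l$. All other points are fixed. If $h_i$ denotes the $i$-th partial sum, then $h=\sum_{i<l}h_i(\mathbf 1_{\omega_i}-\mathbf 1_{\omega_{i+1}})$ on this class. Let $F$ collect the terms with odd $i$, and $F'$ those with even $i$.
\end{proof}

\subsection{Secret sharing}
We iterate Shamir's scheme \cite{Sha79} along a tree, in the manner of \cite{BL90}. For the link between secret sharing and indistinguishability by polynomials of low degree, see \cite{BIVW16}.

Fix $m\ge1$ and, by Bertrand's postulate, a prime $q$ with $2m<q\le4m$. Put $\Xi=\Fq\setminus\{0\}$. A \emph{sharing of depth $m$} is a map $\varphi:\bigcup_{t=0}^m\Xi^t\to\Fq$ with the following property. For each string $\beta$ of length less than $m$, there is an affine function $\ell^\varphi_\beta:\Fq\to\Fq$ with
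\[
\ell^\varphi_\beta(0)=\varphi(\beta),\qquad\ell^\varphi_\beta(\xi)=\varphi(\beta\xi)\quad(\xi\in\Xi).
\]
The sharings form a vector space. The \emph{secret} of $\varphi$ is its value at the empty string, and the elements of $\Xi^m$ are the \emph{leaves}.

\begin{lemma}\label{lem:hide}
Let $\Sigma$ be a set of fewer than $2^m$ leaves, and let $\varphi$ be a uniformly random sharing with a given secret. Then the law of $\varphi|_\Sigma$ does not depend on the secret.
\end{lemma}

\begin{proof}
It suffices to find a sharing $\zeta$ with secret $1$ that vanishes on $\Sigma$, since adding multiples of $\zeta$ then gives the required bijections. We keep $q$ fixed and argue by induction on the depth. Depth zero is trivial.

Put $\Sigma_\xi=\{\beta:\xi\beta\in\Sigma\}$. There is $\xi_0\in\Xi$ such that $|\Sigma_\xi|<2^{m-1}$ for all $\xi\ne\xi_0$. For these $\xi$, choose a sharing $\zeta_\xi$ of depth $m-1$ with secret $1$ that vanishes on $\Sigma_\xi$. Define $\zeta(\xi_0\beta)=0$, and $\zeta(\xi\beta)=(1-\xi/\xi_0)\zeta_\xi(\beta)$ for $\xi\neq\xi_0$.
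\end{proof}

Set
\[
\rho=1-\frac1{q-1},\qquad\gamma=\frac{\rho^m}{2mq^2}.
\]
Since $q-1\ge2m$, we have $\rho^m\ge1/2$ and $\gamma\ge1/(64m^3)$.

\begin{proposition}\label{prop:model}
Let $0<\theta\le1/2$. There are finitely supported random tuples $\uA^1$ and $\uA^2$ of symmetric contractions, indexed by the letters of the first and the second clique, such that:
\begin{enumerate}[\rm(1)]
\item every element of $\cR$ lying in the $k$-th clique vanishes at $\uA^k$;
\item $F_1,F_2$ have norm at most $2\theta$, and the other small letters have norm at most $\theta$;
\item at $\uA^1$, the matrix $TXY$ is diagonal with entries in $[-\theta^3,0]$, and $\tr(TXY)=-\gamma\theta^3$;
\item each word of length less than $2^m$ in the shared letters has the same expected trace at $\uA^1$ and at $\uA^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Omega$ be the set of all $\omega=(t,\alpha,\ell,\pm)$, where $1\le t\le m$, $\alpha\in\Xi^m$, and $\ell:\Fq\to\Fq$ is affine. Thus $|\Omega|=2mq^2(q-1)^m$. Let $\sgn\omega=\pm1$ be the last entry, and define the \emph{level} and the \emph{value} of $\omega$ by
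\[
(\lev\omega,\val\omega)=\begin{cases}(t,\ \ell(\alpha_t))&\text{if }\sgn\omega=1,\\(t-1,\ \ell(0))&\text{if }\sgn\omega=-1.\end{cases}
\]

We use two partitions of $\Omega$. Two points lie in the same \emph{gate} if they have the same $t$ and $\ell$, and their strings $\alpha$ agree outside position $t$. A gate has $2(q-1)$ points, which we order with alternating signs. Two points lie in the same \emph{wire} if they have the same level, the same $\alpha$ and the same value. We order wires arbitrarily. Lemma~\ref{lem:odd} gives $U_1,U_2$ for the gates and $U_3,U_4$ for the wires.

Put $T=\theta\I$. Put $N(\omega)=\sgn\omega$ if $0<\lev\omega<m$, and $N(\omega)=0$ otherwise. So far nothing is random. Let $\alpha|_j$ be the prefix of $\alpha$ of length $j$, and let $[\,\cdot\,]$ denote the indicator of a condition. For a sharing $\varphi$, define
\begin{align*}
x(\omega)&=\big[\ell=\ell^\varphi_{\alpha|_{t-1}}\big],\\
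w(\omega)&=\rho^{\,m-\lev\omega}\,\big[\val\omega\ne\varphi(\alpha|_{\lev\omega})\big],\\
y(\omega)&=\begin{cases}[\val\omega\ne\varphi(\alpha)]&\text{if }\lev\omega=m,\\-\rho^m\,[\val\omega\ne1]&\text{if }\lev\omega=0,\\0&\text{otherwise.}\end{cases}
\end{align*}
Then $x$ is constant on gates and $w$ is constant on wires.

In both tuples we put $Y=\theta y$. For $\uA^1$ the sharing $\varphi$ is uniformly random with secret $0$, and for $\uA^2$ it is uniformly random with secret $1$. Each entry of $y$ depends on at most one leaf. The trace of a shared word of length less than $2^m$ is thus a sum of terms, each depending on fewer than $2^m$ leaves. Lemma~\ref{lem:hide} gives (4).

\smallskip
\emph{The first tuple.} Let the secret be $0$. Put $X=\theta x$, $A=x$, and $Q_j=XU_j$ for $j=1,2$. These $Q_j$ are symmetric, because $X$ commutes with $U_1$ and $U_2$.

If $x(\omega)=1$, then $\val\omega=\varphi(\alpha|_{\lev\omega})$. Fix $\alpha$ and a level strictly between $0$ and $m$. Among the corresponding points, exactly one of each sign has $x=1$, and these two points lie in the same wire. So $xN$ has sum zero on each wire, with partial sums in $[-1,1]$. Lemma~\ref{lem:odd} gives $XN=F_3+F_4$ with $\|F_3\|,\|F_4\|\le\theta$. Now all of $\cR_1$ vanishes.

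The function $xy$ vanishes at positive levels. At level $0$ it equals $-\rho^m$ at the $(q-1)^m$ points where $x=1$, and it vanishes elsewhere. This proves (3).

\smallskip
\emph{The second tuple.} Let the secret be $1$. Then $Nw+y=\sgn\cdot\,w$. Consider a gate, with its $t$ and $\ell$, and put $\ell'=\ell^\varphi_{\alpha|_{t-1}}$. On this gate, $\sgn\cdot\,w$ takes the values
\[
\rho^{m-t}\,[\ell(\xi)\ne\ell'(\xi)]\quad(\xi\in\Xi),\qquad\text{and}\qquad-\rho^{m-t+1}\,[\ell(0)\ne\ell'(0)]\quad(q-1\text{ times}).
\]
They all vanish if $\ell=\ell'$. Otherwise $\ell$ and $\ell'$ agree in at most one point, so the sum of these values is at least
\[
\rho^{m-t}\big((q-2)-(q-1)\rho\big)=0 .
\]
Hence the function $z$, obtained by averaging $\sgn\cdot\,w$ over each gate, takes values in $[0,1]$.

Along a gate, $\sgn\cdot\,w$ is a $2$-periodic sequence with values in $[-1,1]$, changed in at most one entry by at most $1$. After subtracting their means, the periodic part and the change each have partial sums in $[-1,1]$. So $\sgn\cdot\,w-z$ has partial sums in $[-2,2]$. Lemma~\ref{lem:odd} gives
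\[
\theta(Nw+y-z)=F_1+F_2,\qquad\|F_1\|,\|F_2\|\le2\theta .
\]
Put $W=\theta w$, $Z=\theta z$, $B=Z^{1/2}$, and $Q_j=WU_j$ for $j=3,4$. Then all of $\cR_2$ vanishes, and so do the shared polynomials $TU_j-U_jT$. This proves (1) and (2).
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Given $s$, let $m=\lfloor\log_2s\rfloor+2$, so that $2s<2^m$.

\smallskip
(1) Take $f=f_0$. Lemma~\ref{lem:sohs} and $f_0(0)=0$ give $\tr_2(f_0,S)=\tr_{\min}(f_0,S)=0$. On the $k$-th clique, let $L$ be the expected trace at $\uA^k$. By Proposition~\ref{prop:model}(4), this is a well-defined pseudo-trace of order $s$. The other parts of that proposition give
\[
L(f_0)\le-2\gamma\theta^3+17\,(10+2\cdot16)\,\theta^4=-2\gamma\theta^3+714\,\theta^4 .
\]
With $\theta=\gamma/714$ we obtain $L(f_0)\le-\gamma^4/714^3$. Since $\gamma\ge1/(64m^3)$, this proves \eqref{eq:lower}.

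\smallskip
(2) Choose an edge $e=\{j,k\}$ whose separator contains two letters $Y_1,Y_2$. Choose letters $X'$ and $X''$ with indices in $I_j\setminus I_k$ and $I_k\setminus I_j$, respectively. Let $\eta>0$ be such that all tuples of symmetric matrices of norm at most $\eta$ lie in $D_S$.

We encode the letters of $f_0$ in these four letters. Let the contractions $K_1,\dots,K_7$ be values of the shared letters of $f_0$. Let $K_i'$ and $K_i''$ be contractive values of the remaining letters of its two cliques, with $K_7'=0$. Put
\begin{gather*}
Y_1=\frac\eta7\sum_{i=1}^7iE_{ii}\otimes\I,\qquad
Y_2=\frac\eta3\Big(\sum_{i=1}^7E_{ii}\otimes K_i+\sum_{i=1}^6(E_{i,i+1}+E_{i+1,i})\otimes\I\Big),\\
X'=\eta\sum_{i=1}^7E_{ii}\otimes K_i',\qquad X''=\eta\sum_{i=1}^7E_{ii}\otimes K_i'' ,
\end{gather*}
and set all other letters to zero. These matrices have norm at most $\eta$.

By interpolation, each $E_{ii}\otimes\I$ is a fixed polynomial in $Y_1$. Multiplying $Y_2$ on both sides by such projections gives multiples of $E_{i,i\pm1}\otimes\I$. So there are fixed polynomials $e_{il}$ in $Y_1,Y_2$ that evaluate to $E_{il}\otimes\I$. The symmetric polynomials
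\[
\frac3\eta\sum_ie_{il}Y_2e_{il}^\star,\qquad\frac1\eta\sum_ie_{il}X'e_{il}^\star,\qquad\frac1\eta\sum_ie_{il}X''e_{il}^\star
\]
evaluate to $\I\otimes K_l$, $\I\otimes K_l'$ and $\I\otimes K_l''$. Substitute them for the letters of $f_0$, and call the result $f$. Then $f$ is sparse and cyclically equivalent to an SOHS. It vanishes at the encoding of the zero tuple. Hence $\tr_d(f,S)=\tr_{\min}(f,S)=0$ for some $d$.

Removing $e$ splits the tree into two parts, and a letter that occurs in both parts belongs to $I_e$. Let $L$ be the expected trace at the encoding of $\uA^1$ on the part containing $j$, and at the encoding of $\uA^2$ on the other part. The trace of a word of length at most $2s$ in the letters of $I_e$ is a fixed linear combination of traces of words of length at most $2s$ in the $K_i$. So $L$ is a well-defined pseudo-trace of order $s$. The value $L(f)$ is the one estimated in (1).

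\smallskip
(3) Choose $J\ge1$ with $3\cdot2^{-J}<c$. Add letters $U_5,U_6,F_5,F_6,V_0,\dots,V_J$ to the first clique of $f_0$. Let $S$ consist of the polydisc constraints, the polynomials $-rr^\star$ for $r\in\cR$, the polynomials $V_{i-1}-V_i^2$ for $1\le i\le J$, and
\[
g_0=\sum_{j=5,6}(U_j^2F_j+F_jU_j^2-2U_jF_jU_j)-\tfrac12(TXY+YXT)-V_0 .
\]
Let $f=-V_J$. The zero tuple lies in $D_S$, so $\tr_{\min}(f,S)\le0$.

Let $L$ be a pseudo-trace of order two for the dense problem. Then $L(rr^\star)=0$, and so $L(ru_rv_r)=0$ by the Cauchy--Schwarz inequality. By \eqref{eq:duality} we have $L(TXY)\ge0$. Now $L(g_0)\ge0$ gives $L(V_0)\le0$. From $L(V_i)^2\le L(V_i^2)\le L(V_{i-1})$ we get $L(V_i)=0$ for $i=1,\dots,J$ in turn. By Lemma~\ref{lem:basic}(1) with $p=1$, it follows that $\tr_2(f,S)=\tr_{\min}(f,S)=0$.

For the sparse bound, take $\theta=1/2$ in Proposition~\ref{prop:model}. We extend each outcome of $\uA^1$ to the new letters. The function $h=TXY+\gamma/8$ on $\Omega$ has sum zero and values in $[-1,1]$. Order $\Omega$ so that its partial sums stay in $[-1,1]$: take a negative entry next if the current sum is positive, and a nonnegative one otherwise. Lemma~\ref{lem:odd} with a single class gives $U_5,U_6,F_5,F_6$ with $F_5+F_6=h/4$ and $U_jF_jU_j=-F_j$. Put $V_i=(\gamma/8)^{2^{-i}}\I$. Then $g_0$ and all $V_{i-1}-V_i^2$ vanish.

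The shared letters are unchanged, so the expected traces again define a pseudo-trace of order $s$. It satisfies
\[
L(f)=-(\gamma/8)^{2^{-J}}\le-(512m^3)^{-2^{-J}},
\]
which is at most $-(\log s)^{-c}$ for large $s$.
\end{proof}

Theorems~\ref{th:upper}(2) and~\ref{th:lower}(2) together classify the patterns on the polydisc, the polyball and similar sets.

\begin{corollary}\label{cor:dichotomy}
Let Assumption~\ref{hyp} hold, with $g(0)>0$ for all $g\in S$. Consider the sparse symmetric $f$ for which some dense relaxation is exact. The following are equivalent:
\begin{enumerate}[\rm(i)]
\item any two cliques share at most one variable;
\item $\tr_{\min}(f,S)-\trs_s(f,S)=O(s^{-1/5})$ for every such $f$;
\item $\tr_{\min}(f,S)-\trs_s(f,S)=o((\log s)^{-12})$ for every such $f$.
\end{enumerate}
\end{corollary}

In particular, logarithmic convergence occurs in four variables, on the polyball for $I_1=\{1,2,3\}$ and $I_2=\{2,3,4\}$ considered in \cite[Section~5.2]{KMP22}.

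\section{Conclusion and Perspectives}

To recover a dense tracial bound within $\varepsilon$, a sparse order exponential in a power of $1/\varepsilon$ always suffices. Such an order is necessary for some problems as soon as two cliques share two variables. The reason is that the shared variables can carry information which each clique verifies in degree four, but which is invisible to their own moments up to an exponentially large degree.

We have not determined the optimal exponents. For the quartic \eqref{eq:f0}, the error lies between multiples of $(\log s)^{-12}$ and $(\log s)^{-c}$ for some $c>0$. We also do not know whether the exponent can be arbitrarily small on the polydisc, or whether $1/5$ in Theorem~\ref{th:upper} can be improved.

The proof of Proposition~\ref{prop:reg} reaches exponential degree through only polynomially many compositions. It would be interesting to turn this into an adaptive sparse hierarchy, in which neighboring cliques are matched on a short list of such compositions instead of on all words up to a given length.

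\end{document}
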